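# The Resolution of the Copula-Stein Discrepancy: Sharp Rates and Exact Constants for Metrization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Copula-Stein Discrepancy (CSD) of Aich and Aich compares a copula with a target $C_0$ through the score of the target. Their metrization theorem is qualitative, and its universality assumption is incompatible with the Stein identity. We remove that assumption and determine the size of a small CSD ball. For the Gaussian kernel, the largest uniform or Wasserstein distance from $C_0$ among copulas with discrepancy at most $\varepsilon$ has exact order $\log\log(1/\varepsilon)/\log(1/\varepsilon)$. For inverse multiquadric kernels the order is $1/\log(1/\varepsilon)$. These results hold in every dimension, allow singular candidate copulas, and cover Clayton, Gumbel, Frank, Gaussian and Student $t$ targets and vines built from them. For the Gaussian kernel we also give a pointwise bound with an explicit constant that does not depend on the bandwidth. We prove that this constant is exact for a dense class of targets, and deduce the exact detection boundary of the CSD test for that class.

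## 1. Introduction

A small discrepancy should certify that a candidate distribution is close to the target. For kernel Stein discrepancies (KSDs), introduced by Liu et al. (2016) and Chwialkowski et al. (2016), this property is delicate and can fail for standard kernels (Gorham and Mackey, 2017).

Aich and Aich (2025) proposed a KSD on the unit cube that is built from a copula density. Their central guarantee, Theorem 6.2, is that this discrepancy metrizes weak convergence. It assumes that the Stein kernel is universal, which cannot hold together with the Stein identity (Remark 4.4). Their standing condition on the score also excludes every tail-dependent target. Finally, the theorem does not say how far from $C_0$ a copula with discrepancy $\varepsilon$ can be.

This paper answers the last question. For the Gaussian kernel used by Aich and Aich, we show that $\mathrm{CSD}(C,C_0)\le\varepsilon$ implies, uniformly in $t$,

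$$
|C(t)-C_0(t)|\le\Big(\frac{\pi}{2}\sum_{j=1}^d\sqrt{t_j(1-t_j)}\;\partial_jC_0(t)\big(1-\partial_jC_0(t)\big)+o(1)\Big)\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)} .
$$

The paper makes four contributions.

1. We prove metrization on the set of copulas without universality of the Stein kernel and under a weaker score condition (Theorem 6.1).
2. We prove the bound above, and find the exact order of the largest uniform and Wasserstein error in a CSD ball, for Gaussian and inverse multiquadric kernels (Theorems 6.2 and 6.3).
3. We show that the constant above is attained at every interior point and with either sign, for a dense class of targets. The class contains the Frank copulas and the Clayton copulas with integer parameter (Theorem 6.2).
4. We derive a quantitative form of tail sensitivity and the detection boundary of the CSD test (Corollaries 6.4 and 6.5).

Section 2 reviews earlier work, and Sections 3 and 4 fix the setting. Section 5 reduces the problem to one about moments. Section 6 states the main results. All proofs are in the appendices.

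## 2. Related Work

### 2.1 Convergence Control by Kernel Stein Discrepancies

Gorham and Mackey (2017) bound the bounded Lipschitz distance in terms of the KSD for distantly dissipative targets on $\mathbb R^d$ with Lipschitz score. Kanagawa et al. (2022) obtain Wasserstein bounds under dissipativity and growth conditions. Barp et al. (2024) give general qualitative conditions for separation and metrization, and Qu and Vemuri (2025) treat manifolds. Liu et al. (2026) survey the area. Our Theorem 6.1 adapts the distributional argument of Barp et al. to the cube.

The quantitative results in this literature are upper bounds on the distance, and they do not apply to scores that blow up at a boundary. We know of no earlier matching upper and lower bounds for the size of a KSD ball with the kernels treated here, and of no exact constant. Vayer and Gribonval (2023) compare Wasserstein distances with ordinary kernel norms on restricted model classes. The minimax problem of estimating the value of a KSD (Cribeiro-Ramallo et al., 2026; Gogolashvili, 2026) is a separate question.

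### 2.2 Moment Problems and Extremal Approximation

Passing from moments to the Wasserstein distance by polynomial approximation is standard (Kong and Valiant, 2017). It produces the order $\log\log n/\log n$ in Gaussian deconvolution with compact support (Wu and Yang, 2020).

Our one-dimensional extremal tool, Lemma 5.4, is classical. It is the dual form of Hörmander's (1954) asymmetric Bohr inequality; see also Babenko (1982). Square waves are likewise the classical extremals in Markov's moment problem (Krein and Nudelman, 1977).

Three steps are new here. We recover moments from Stein identities with a singular score, losing nothing in the leading order of the degree. We prove a multivariate moment inequality under uniform margins. We also construct copulas that attain the resulting bound.

## 3. Background: Copulas and the Copula-Stein Discrepancy

### 3.1 Copulas

Let $d\ge2$ and $\Omega=(0,1)^d$. We write $\mathcal C$ for the set of $d$-copulas and identify a copula with its probability measure. On $\mathcal C$, weak and uniform convergence coincide, and $\mathcal C$ is compact. With $\delta(u)=\min_j\min(u_j,1-u_j)$, uniform margins give

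$$
C\{\delta\le r\}\le 2dr\qquad\text{for every }C\in\mathcal C. \tag{1}
$$

### 3.2 The Discrepancy

Let $C_0$ have density $c_0$ and score $s=\nabla\log c_0$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a $C^2$ base kernel $\bar k$ on $[0,1]^d$. Put

$$
b(u)=\prod_ju_j(1-u_j),\qquad \mathcal Tg=c_0^{-1}\operatorname{div}(c_0g)=\operatorname{div}g+s\cdot g .
$$

The discrepancy of Aich and Aich, with their boundary-conditioned kernel $b(u)b(v)\bar k(u,v)$, is

$$
\mathrm{CSD}(C,C_0)=\sup_{\|f\|_{\mathcal H^d}\le1}\int\mathcal T(bf)\,dC=\Big\|\int\xi\,dC\Big\|_{\mathcal H^d}.
$$

Here $\xi(u)\in\mathcal H^d$ represents the functional $f\mapsto\mathcal T(bf)(u)$.

## 4. Standing Assumptions and Notation

**Constants.** The letter $K$ denotes finite constants that may change from line to line. They may depend on $d$, the target, the kernel and parameters already fixed, but never on the candidate copula.

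**Kernels.** For $h,a>0$, the Gaussian kernel is $\exp(-|u-v|^2/(2h^2))$ and the inverse multiquadric (IMQ) kernel is $(1+|u-v|^2/h^2)^{-a}$.

**Balls and rates.** We write $W_1$ for the Wasserstein distance and set

$$
\mathcal B_\varepsilon=\{C\in\mathcal C:\mathrm{CSD}(C,C_0)\le\varepsilon\},\qquad \rho(\varepsilon)=\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)} .
$$

With $p_j=\partial_jC_0$, define

$$
\Gamma(t)=\sum_{j=1}^d\sqrt{t_j(1-t_j)}\;p_j(t)\big(1-p_j(t)\big),\qquad \Gamma^*=\sup_{t\in[0,1]^d}\Gamma(t).
$$

The $j$th term is read as zero when $t_j\in\{0,1\}$.

**Definition 4.1 (Two function classes).** Let $D_j=u_j(1-u_j)\partial_j$ and $\ell=\log(1/b)$. A smooth positive function $F$ on $\Omega$ is *moderate* if

$$
|\log F|\le K\ell\qquad\text{and}\qquad|D^\alpha\log F|\le K_\alpha\ell^{K_\alpha}\quad\text{for every multi-index }\alpha .
$$

The class $\mathcal E$ consists of the smooth functions on $[0,1]^d$ for which some $K$ gives $\|\partial^\alpha F\|_\infty\le K^{|\alpha|+1}\sqrt{|\alpha|!}$ for all $\alpha$.

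In the logit coordinates $x_j=\log(u_j/(1-u_j))$ we have $D_j=\partial_{x_j}$ and $\ell\asymp1+|x|$. Thus $F$ is moderate when $\log F$ grows at most linearly in $x$ and its derivatives grow at most polynomially. The derivative condition is equivalent to $|D^\alpha F|\le K_\alpha\ell^{K_\alpha}F$ for all $\alpha$. Hence moderate functions are closed under sums, products and real powers. They include $u_j$, $1-u_j$, and all smooth positive functions on the closed cube.

By the Leibniz rule, $\mathcal E$ is an algebra. It is closed under differentiation and contains the polynomials and the exponentials of linear forms.

**Assumption 4.2.** Each result specifies which of the following conditions it uses.

- **B1 (Score growth).** The density $c_0$ is positive and $C^1$ on $\Omega$, and $\|s\|\le K\delta^{-\beta}$ for some $\beta<2$.
- **B2 (Moderate density).** The density $c_0$ is moderate. This implies B1.
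- **B3 (Quotient score).** There is $q\in\mathcal E$, positive on $\Omega$, such that each $qs_j$ extends to an element of $\mathcal E$.

**Proposition 4.3 (Admissible targets).**

(a) B2 holds in every dimension for the Clayton and Frank copulas with positive parameter, the Gumbel copulas, and the nonsingular Gaussian and Student $t$ copulas. It is preserved by finite mixtures and by simplified vine constructions.

(b) B2 and B3 both hold for these Frank copulas, for Clayton copulas with positive integer parameter, and for copulas with a polynomial density that is positive on $[0,1]^d$. The last class is dense in $\mathcal C$.

The proof is in Appendix B.

**Remark 4.4 (Comparison with Aich and Aich).** Their conditions A1 and A2 require B1 with $\beta<1$. Integrating the score from the centre of the cube then shows that $c_0$ is bounded, which rules out tail dependence.

Their condition A3 asks that the Stein kernel be bounded and continuous, with RKHS dense in $C([0,1]^d)$. By the Stein identity, every function in that RKHS has $C_0$-mean zero. It therefore lies at uniform distance at least one from the constant $1$, so A3 cannot hold.

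One also cannot allow all probability measures as candidates. For the independence target, the point mass at $(r,\dots,r)$ has discrepancy $O(r^{d-1})$ as $r\downarrow0$.

## 5. From the Stein Discrepancy to Moments

### 5.1 Preliminary Facts

**Lemma 5.1 (Stein identity and continuity).**

(a) Under B1, the map $C\mapsto\mathrm{CSD}(C,C_0)$ is finite and continuous on $\mathcal C$, and $\int\mathcal T(bf)\,dC_0=0$ for all $f\in C^1([0,1]^d)^d$.

(b) Under B2, the section of $c_0$ at $u_j=x$ is a probability density that depends continuously in $L^1$ on $x\in(0,1)$. Consequently $\Gamma$ is continuous on $[0,1]^d$.

See Appendix A.1 for the proof.

Put $\gamma_N=(N!)^{-1/2}$ for the Gaussian kernel and $\gamma_N=1$ for the IMQ kernel. Degree always means total degree, and $\|\cdot\|_\infty$ is taken over the cube.

**Lemma 5.2 (Polynomials and the RKHS).** For either kernel there are a constant $K$ and a smooth positive function $G$ on $[0,1]^d$ with the following properties.

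(a) $\|\partial^\alpha f\|_\infty\le K^{|\alpha|+1}|\alpha|!\,\gamma_{|\alpha|}\|f\|_{\mathcal H}$ for all $f\in\mathcal H$ and all $\alpha$.

(b) Let $N\ge1$, and let $P$ be a polynomial with $\deg P\le N$ and $\|P\|_\infty\le1$. Then some $f\in\mathcal H$ satisfies $\|f\|_{\mathcal H}\le K^N/\gamma_N$ and $\|f-GP\|_{C^1}\le e^{-N}$.

See Appendix A.2 for the proof.

### 5.2 A Small Discrepancy Forces Moment Matching

Define

$$
\Delta_M(C)=\sup\Big\{\Big|\int P\,d(C-C_0)\Big|:\ \deg P\le M,\ \|P\|_\infty\le1\Big\}.
$$

**Theorem 5.3 (Moment matching).** Assume B2 and fix $\eta\in(0,1)$. For the Gaussian kernel let $M=\lfloor(2-\eta)/\rho(\varepsilon)\rfloor$. For the IMQ kernel let $M=\lfloor\kappa\log(1/\varepsilon)\rfloor$, where $\kappa>0$ is a sufficiently small constant. Then, for all small $\varepsilon$,

$$
\sup_{C\in\mathcal B_\varepsilon}\Delta_M(C)\le M^{-2+\eta}.
$$

The proof is in Appendix A.3. Polynomials of degree $M$ resolve distances almost as small as $M^{-2}$ near the boundary. This makes it possible to handle the singular score outside a thin layer, whose mass is controlled by (1).

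### 5.3 Moment Matching Controls the Copula

Let $\psi$ be the $2\pi$-periodic sawtooth with $\psi(y)=(\pi-y)/(2\pi)$ on $(0,2\pi)$.

**Lemma 5.4 (Asymmetric approximation of the sawtooth).** For $a_+,a_->0$ and $k\ge1$, there is a trigonometric polynomial $T$ of degree less than $k$, bounded by an absolute constant, such that

$$
\int_0^{2\pi}\big[a_+(\psi-T)_++a_-(\psi-T)_-\big]\,dy=\frac{\pi}{k}\,\frac{a_+a_-}{a_++a_-}.
$$

Appendix A.4 recalls the classical proof.

**Theorem 5.5 (Moment inequality for copulas).** Assume B2. If $C_n\in\mathcal C$, $M_n\to\infty$ and $M_n\Delta_{M_n}(C_n)\to0$, then

$$
\limsup_{n\to\infty}\ \sup_{t\in[0,1]^d}\big(M_n|C_n(t)-C_0(t)|-\pi\Gamma(t)\big)\le0 .
$$

The proof is in Appendix A.5. Each term of $\Gamma(t)$ comes from one face of the box $[0,t]$.

## 6. Theoretical Properties

### 6.1 Metrization and Its Exact Modulus

We begin with the qualitative statement.

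**Theorem 6.1 (Metrization).** Assume B1, and suppose that $\mathcal H$ is dense in $C^1([0,1]^d)$, as it is for the Gaussian and IMQ kernels. For $C_n\in\mathcal C$,

$$
\mathrm{CSD}(C_n,C_0)\to0\quad\Longleftrightarrow\quad C_n\Rightarrow C_0 .
$$

See Appendix A.6 for the proof. The next theorem is our main result.

**Theorem 6.2 (Sharp metrization for the Gaussian kernel).** Assume B2, and let $\bar k$ be Gaussian with any fixed bandwidth. The following hold as $\varepsilon\downarrow0$.

(i) Uniformly in $C\in\mathcal B_\varepsilon$ and $t\in[0,1]^d$,

$$
|C(t)-C_0(t)|\le\Big(\frac\pi2\,\Gamma(t)+o(1)\Big)\rho(\varepsilon).
$$

(ii) The order is exact for every such target:

$$
\sup_{C\in\mathcal B_\varepsilon}\|C-C_0\|_\infty\ \asymp\ \sup_{C\in\mathcal B_\varepsilon}W_1(C,C_0)\ \asymp\ \rho(\varepsilon).
$$

The lower bounds require only B1.

(iii) If B3 also holds, the constant is exact. For every $t\in\Omega$ and either sign,

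$$
\sup_{C\in\mathcal B_\varepsilon}\pm\big(C(t)-C_0(t)\big)\sim\frac\pi2\,\Gamma(t)\,\rho(\varepsilon).
$$

In particular, $\sup_{C\in\mathcal B_\varepsilon}\|C-C_0\|_\infty\sim\frac\pi2\,\Gamma^*\rho(\varepsilon)$.

**Theorem 6.3 (Sharp metrization for IMQ kernels).** Assume B2. For every IMQ kernel, statement (ii) holds with $1/\log(1/\varepsilon)$ in place of $\rho(\varepsilon)$.

Appendix A.7 proves the upper bounds and the lower bounds of matching order. Appendix A.8 proves (iii).

Since $\Gamma\le d/8$, the constant in (i) never exceeds $\pi d/16$. For $d=2$ this value is attained by the independence and Frank copulas, where radial symmetry gives $p_j(\frac12,\frac12)=\frac12$. For these targets the uniform radius of $\mathcal B_\varepsilon$ is asymptotic to $\frac\pi8\rho(\varepsilon)$.

### 6.2 Sensitivity to Tail Dependence

Aich and Aich state that unequal tail coefficients imply a positive discrepancy. The following bound quantifies this in terms of the depth at which the tails differ.

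**Corollary 6.4 (Tail sensitivity).** Assume B2, use a Gaussian or IMQ kernel, and fix $\lambda,\eta>0$. There is $r_0>0$ such that, for all $0<r<r_0$ and all $C\in\mathcal C$,

$$
\frac{|C(r,\dots,r)-C_0(r,\dots,r)|}{r}\ge\lambda\quad\Longrightarrow\quad\mathrm{CSD}(C,C_0)>\exp\big(-r^{-1/2-\eta}\big).
$$

The same holds at every corner of the cube.

See Appendix A.9 for the proof.

### 6.3 The Detection Boundary of the CSD Test

Let $U_1,\dots,U_n$ be independent draws from a copula, and put $\widehat{\mathrm{CSD}}_n=\|n^{-1}\sum_i\xi(U_i)\|$. For $\alpha\in(0,1)$, the CSD test rejects when this statistic exceeds its $(1-\alpha)$-quantile under $C_0$. Let $\Pi_n(\lambda)$ be the infimum of its power over all copulas with

$$
\|C-C_0\|_\infty\ge\lambda\,\frac{\log\log n}{\log n}.
$$

**Corollary 6.5 (Detection boundary).** Assume B2 and use a Gaussian kernel with fixed bandwidth. If $\lambda>\pi\Gamma^*$, then $\Pi_n(\lambda)\to1$. If B3 also holds and $\lambda<\pi\Gamma^*$, then $\limsup_n\Pi_n(\lambda)\le\alpha$.

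See Appendix A.10 for the proof.

## 7. Conclusion and Future Work

The CSD metrizes convergence to the standard copula models, including tail-dependent ones, and its worst-case resolution is logarithmic. Changing a fixed Gaussian bandwidth does not change the order, nor, under B3, the leading constant. An IMQ kernel gains a factor of order $\log\log(1/\varepsilon)$.

Two questions remain open. For targets not covered by B3, we have proved the exact order and the upper constant $\pi\Gamma^*/2$, but we do not know whether that constant is attained. In particular we do not claim it for Gumbel or Gaussian copulas. We have also not determined the modulus for kernels of finite smoothness, such as Matérn kernels.

## Impact Statement

This work is theoretical. It describes what a small CSD value certifies about a dependence model, which matters when such models are used to assess joint risks. The guarantees are asymptotic and should not be read as numerical tolerances at a given sample size.

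## Appendix A. Proofs

We often use the angles $\theta_j\in[0,\pi]$ defined by $u_j=\sin^2(\theta_j/2)$, and keep the same symbols for functions and measures in both coordinate systems. Put

$$
\sigma_j=\frac{du_j}{d\theta_j}=\sqrt{u_j(1-u_j)}=\tfrac12\sin\theta_j .
$$

Polynomials in $u$ of degree at most $N$ are exactly the trigonometric polynomials that are even in each $\theta_j$ and have frequencies $|k|_1\le N$.

The Jackson kernel $\mathcal J_m$ is an even, nonnegative trigonometric polynomial of degree at most $m$. It has integral one and satisfies

$$
\int_{-\pi}^{\pi}\mathcal J_m(y)(1+m|y|)^2\,dy\le K. \tag{2}
$$

### A.1 Proof of Lemma 5.1

(a) The map $\xi$ is continuous on $\Omega$. Since $b\le\delta$,

$$
\|\xi\|\le K(1+b\|s\|)\le K(1+\delta^{1-\beta}).
$$

By (1) and $\beta<2$, the right side is uniformly integrable over $\mathcal C$. Cutting $\xi$ off continuously near the boundary therefore shows that $C\mapsto\int\xi\,dC$ is continuous.

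Take a cutoff $0\le\chi_r\le1$ that has compact support in $\Omega$, equals one on $\{\delta\ge r\}$, and satisfies $|\nabla\chi_r|\le K/r$. Then

$$
0=\int\operatorname{div}(\chi_rc_0bf)\,du=\int\chi_r\mathcal T(bf)\,dC_0+\int bf\cdot\nabla\chi_r\,dC_0 .
$$

The last term is $O(r)$ by (1). Let $r\downarrow0$.

(b) Let $I\subset(0,1)$ be a compact interval. On $\{u_j\in I\}$ we have $|\partial_jc_0|\le K\ell^Kc_0$, which is integrable by (1). Hence $\sup_{u_j\in I}c_0$ is integrable in the remaining variables, and dominated convergence gives continuity in $L^1$. Almost every section has mass one, so every section does. It follows that $p_j$ is continuous on $\{0<t_j<1\}$ with values in $[0,1]$, which gives continuity of $\Gamma$. ∎

### A.2 Proof of Lemma 5.2

(a) The reproducing property gives

$$
|\partial^\alpha f(u)|^2\le\|f\|_{\mathcal H}^2\;\partial_u^\alpha\partial_v^\alpha\bar k(u,v)\big|_{v=u}.
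$$

For the Gaussian kernel the last factor is $h^{-2|\alpha|}\prod_j(2\alpha_j-1)!!\le(2/h^2)^{|\alpha|}|\alpha|!$. For the IMQ kernel, analyticity at $u-v=0$ bounds it by $K^{2|\alpha|+1}(2|\alpha|)!$, and $(2|\alpha|)!\le4^{|\alpha|}(|\alpha|!)^2$.

(b) The polynomial $P$ has at most $(N+1)^d$ Chebyshev coefficients, each bounded by $2^d$. The monomial coefficients of the Chebyshev polynomial $T_k(1-2x)$ have absolute sum $T_k(3)\le6^k$. So the monomial coefficients of $P$ have absolute sum at most $K^N$.

We use the standard fact that an expansion $\bar k(u,v)=\sum_ie_i(u)e_i(v)$ implies $\|e_i\|_{\mathcal H}\le1$.

For the Gaussian kernel, put $G(u)=e^{-|u|^2/(2h^2)}$. As in Steinwart et al. (2006),

$$
\bar k(u,v)=G(u)G(v)\sum_\alpha\frac{u^\alpha v^\alpha}{h^{2|\alpha|}\alpha!}.
$$

Thus $\|Gu^\alpha\|_{\mathcal H}\le h^{|\alpha|}\sqrt{\alpha!}$, and $f=GP$ works.

For the IMQ kernel, put $w=u/h$, $G=(1+|w|^2)^{-a}$, and

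$$
z=(z',z_0)=\frac{(\sqrt2\,w,\ |w|^2)}{1+|w|^2}\in\mathbb R^{d+1}.
$$

Then $|z|<1$ and $\bar k(u,v)=G(u)G(v)(1-z(u)\cdot z(v))^{-a}$. In the binomial expansion, the coefficient of $z(u)^\gamma z(v)^\gamma$ is at least $\min(a,1)^{|\gamma|}$. Hence $\|Gz^\gamma\|_{\mathcal H}\le K^{|\gamma|}$.

We have $u^\alpha=(h/\sqrt2)^{|\alpha|}(z')^\alpha(1-z_0)^{-|\alpha|}$, and $0\le z_0\le z_*<1$ on the cube. Fix $r\in(z_*,1)$. For $|\alpha|\le N$, the $l$th Taylor coefficient of $(1-z_0)^{-|\alpha|}$ is at most $(1-r)^{-N}r^{-l}$. Truncating these series at $l=LN$ changes $GP$ in $C^1$ by at most

$$
K^N\sum_{l>LN}l\,(z_*/r)^l,
$$

where $K$ does not depend on $L$. For a large fixed $L$ this is at most $e^{-N}$. The truncated function has $\mathcal H$-norm at most exponential in $N$. ∎

### A.3 Proof of Theorem 5.3

Put $\zeta=\eta/12$, $N=\lceil M/(1-3\zeta)\rceil$ and $\tau=N^{-1+\zeta}$. Call a quantity *negligible* if it is $O(N^{-r})$ for every $r$, uniformly in $C\in\mathcal B_\varepsilon$ and in the frequencies below. We write $\approx$ for equality up to a negligible term.

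**Step 1: Polynomial test functions.** Define

$$
\Lambda_j(f)=\int c_0^{-1}\partial_{u_j}(c_0bf)\,dC .
$$

Since $b\le\sigma_j$ and $\int b\|s\|\,dC\le K$,

$$
|\Lambda_j(f)|\le K\big(\|f\|_\infty+\|\partial_{\theta_j}f\|_\infty\big). \tag{3}
$$

With the constant of Lemma 5.2, we have $\varepsilon K^N/\gamma_N\le e^{-N}$ for small $\varepsilon$. In the Gaussian case this holds because $\log(1/\gamma_N)\le\frac12N\log N$ and $N\rho(\varepsilon)$ has a limit below $2$. In the IMQ case it holds for small $\kappa$. Lemma 5.2(b) and (3) now give

$$
|\Lambda_j(GP)|\le Ke^{-N}\|P\|_\infty\qquad(\deg P\le N). \tag{4}
$$

Complex coefficients are allowed, by taking real and imaginary parts.

**Step 2: Removing the density.** Call $w=w_N\in C_c^\infty((0,\pi)^d)$ *slow* if

$$
\|\partial_\theta^\alpha w\|_\infty\le K_\alpha N^A\tau^{-|\alpha|}\quad\text{for all }\alpha,
$$

with $A$ independent of $\alpha$. Regard $w$ as a function on $(\mathbb R/2\pi\mathbb Z)^d$. Since $N\tau=N^\zeta$, integration by parts gives

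$$
\sum_{|l|_1>\zeta N}|l|_1\,|\hat w(l)|\approx0. \tag{5}
$$

Let $\Omega_i=[i\tau,\pi-i\tau]^d$. Choose smooth cutoffs $\chi,\chi_1$ with values in $[0,1]$ and derivatives bounded by $K_\alpha\tau^{-|\alpha|}$. The first is supported in $\Omega_1$ and equals one on $\Omega_2$. The second is supported in $\Omega_3$ and equals one on $\Omega_4$.

If $F$ is moderate, then $\chi F$ and $\chi_1F$ are slow. Indeed, $\partial_{\theta_j}=\sigma_j^{-1}D_j$ and $\sigma_j$ is moderate, so

$$
|\partial_\theta^\alpha F|\le K_\alpha\ell^{K_\alpha}F\prod_j\sigma_j^{-\alpha_j}.
$$

On $\Omega_1$ we have $\sigma_j\ge\tau/\pi$, $\ell\le K\log N$ and $F\le N^K$.

The density of $C_0$ in the angles is $\tilde c=c_0\sqrt b$. Put $d\nu=\tilde c^{-1}dC$, so that $\nu(\Omega_1)\le N^K$. Since $\sigma_j/\sqrt b$ does not depend on $u_j$,

$$
\int\partial_{\theta_j}F\,d\nu=\Lambda_j\Big(\frac{\sigma_jF}{c_0b^{3/2}}\Big)\qquad\text{for }F\in C_c^\infty((0,\pi)^d).
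$$

Take $F=\chi e^{ik\cdot\theta}$ with $k\in\mathbb Z^d$ and $|k|_1\le(1-\zeta)N$. The argument of $\Lambda_j$ is then $Gwe^{ik\cdot\theta}$, where $w=\chi\sigma_j/(Gc_0b^{3/2})$ is slow.

By (5), $we^{ik\cdot\theta}$ lies at negligible $C^1$ distance from a trigonometric polynomial with frequencies $|l|_1\le N$. Sum both functions over the $2^d$ sign changes of $\theta$. The first is unchanged on $[0,\pi]^d$. The second becomes a polynomial in $u$ of degree at most $N$, bounded by a fixed power of $N$. Hence (3) and (4) yield

$$
\int\partial_{\theta_j}\big(\chi e^{ik\cdot\theta}\big)\,d\nu\approx0\qquad\big(|k|_1\le(1-\zeta)N\big). \tag{6}
$$

**Step 3: The smoothed density ratio is almost constant.** Choose a real, even, smooth function $\Phi$ on $\mathbb R^d$ that equals one on $\{|x|_1\le1-2\zeta\}$ and vanishes outside $\{|x|_1\le1-\zeta\}$. Put

$$
\phi(\theta)=(2\pi)^{-d}\sum_k\Phi(k/N)e^{ik\cdot\theta},\qquad V(x)=\int\phi(x-\theta)\chi(\theta)\,d\nu(\theta).
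$$

Poisson summation gives $|\phi(\theta)|\le K_rN^d(1+N|\theta|)^{-r}$ on $[-\pi,\pi]^d$ for every $r$. Now

$$
\partial_jV(x)=-\int\partial_{\theta_j}\big[\phi(x-\theta)\chi(\theta)\big]\,d\nu+\int\phi(x-\theta)\,\partial_j\chi(\theta)\,d\nu .
$$

The first term is negligible by (6). For $x\in\Omega_3$ so is the second, because $|x-\theta|\ge\tau$ wherever $\partial_j\chi(\theta)\ne0$. Thus there is a real number $a=a(C,N)$ with $V\approx a$ uniformly on $\Omega_3$.

**Step 4: Identifying the constant.** Let $|k|_1\le(1-3\zeta)N$ and $F=\chi_1\tilde c\,e^{ik\cdot\theta}$. By (5), $F\approx F*\phi$ uniformly. Therefore

$$
\int\chi_1e^{ik\cdot\theta}\,dC=\int F\chi\,d\nu\approx\int(F*\phi)\chi\,d\nu=\int FV\,dx\approx a\int\chi_1e^{ik\cdot\theta}\,dC_0 .
$$

By (1), every copula gives mass $O(\tau^2)$ to $\{\chi_1\ne1\}$. Taking $k=0$ shows that $a=1+O(\tau^2)$.

A polynomial $P$ with $\deg P\le M$ and $\|P\|_\infty\le1$ has $O(N^d)$ Fourier coefficients, each bounded by one. Summing over them gives $\int\chi_1P\,dC\approx a\int\chi_1P\,dC_0$. Replacing $\chi_1$ and $a$ by one costs $O(\tau^2)$. Hence $\Delta_M(C)\le KN^{-2+\eta/6}$, which is at most $M^{-2+\eta}$ for small $\varepsilon$. ∎

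### A.4 Proof of Lemma 5.4

Put $p=a_-/(a_++a_-)$. Let $S$ be the mean-zero periodic square wave that equals $a_+$ on $(0,2\pi p)$ and $-a_-$ on $(2\pi p,2\pi)$. Let $T$, of degree less than $k$, interpolate $\psi$ at the $2k-1$ sign changes of $S(ky)$ in $(0,2\pi)$. Set $e=\psi-T$.

On $(0,2\pi)$, the derivative $e'$ is a nonzero trigonometric polynomial with at most $2k-2$ zeros. By Rolle's theorem, the nodes are the only zeros of $e$, and they are simple. So $e$ has opposite signs near the two endpoints. Since $e(0+)-e(2\pi-)=1$, it is positive near $0$ and has the sign of $S(ky)$ throughout.

The integral in the lemma is therefore $\int e(y)S(ky)\,dy$. This equals $\int\psi(y)S(ky)\,dy$, because $S(ky)$ has no frequency of modulus less than $k$. The function $y\mapsto\int_0^yS$ is a triangular wave with mean $\pi pa_+$. Integration by parts gives the value $\pi pa_+/k$, as claimed.

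It follows that $\|e\|_1\le\pi/k$. By (2), $\|\psi-\psi*\mathcal J_k\|_1\le K/k$. Hence

$$
\|T-\psi*\mathcal J_k\|_\infty\le\frac{2k+1}{2\pi}\,\|T-\psi*\mathcal J_k\|_1\le K,
$$

and $T$ is bounded by an absolute constant. ∎

### A.5 Proof of Theorem 5.5

By compactness and the continuity of $\Gamma$, it suffices to show that $t^n\to t$ implies

$$
\limsup_nM_n|C_n(t^n)-C_0(t^n)|\le\pi\Gamma(t).
$$

Write $M=M_n$ and $\mu=C_n-C_0$, and let $\vartheta_j$ be the angle of $t_j^n$. Fix $\eta\in(0,1/(2d))$ and put $m=\lfloor\eta M\rfloor$. Let $I_j$ be the periodic indicator of $[-\vartheta_j,\vartheta_j]$ in the variable $\theta_j$. Set $A_j=I_j*\mathcal J_m$ and $E_j=I_j-A_j$.

**Step 1: Intersections of faces do not contribute.** On the circle, put

$$
w_j(\theta)=\big(1+m\operatorname{dist}(\theta,\{\pm\vartheta_j\})\big)^{-2},\qquad R_j=w_j*\mathcal J_m .
$$

Markov's inequality and (2) give $|E_j|\le Kw_j$. The ratio $w_j(\theta-y)/w_j(\theta)$ lies between $(1+m|y|)^{-2}$ and $(1+m|y|)^2$. So (2) and Jensen's inequality give $K^{-1}w_j\le R_j\le Kw_j$.

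For $i\ne j$, the product $R_iR_j$ is a bounded polynomial of degree at most $M$. Consequently

$$
\int|E_iE_j|\,d(C_n+C_0)\le K\int R_iR_j\,d(C_n+C_0)\le K\int w_iw_j\,dC_0+o(1/M).
$$

Moreover,

$$
m\int w_iw_j\,dC_0=\int_0^\pi mw_i(\theta)\cdot\tfrac12\sin\theta\;\mathbb E_{C_0}[w_j\mid\theta_i=\theta]\,d\theta\longrightarrow0 .
$$

To see this, note that the measures $mw_i\,d\theta$ have mass at most two and concentrate at the angle of $t_i$. The remaining factor is bounded, and it tends to zero as $n\to\infty$ and $\theta$ approaches that angle. If $t_i\in\{0,1\}$, this follows from the sine. Otherwise it follows from Lemma 5.1(b), since $w_j\to0$ almost everywhere.

Expand $\prod_j(A_j+E_j)$ and use $\int\prod_jA_j\,d\mu=o(1/M)$. This gives

$$
C_n(t^n)-C_0(t^n)=\sum_j\int I_j\prod_{i\ne j}A_i\,d\mu+o(1/M). \tag{7}
$$

**Step 2: Reduction to one variable.** Fix $j$. For $|\theta|\le\pi$, let $r_n(\theta)$ and $r_0(\theta)$ be the conditional expectations of $\prod_{i\ne j}A_i$ given $\theta_j=|\theta|$, under $C_n$ and $C_0$ respectively. Both lie in $[0,1]$. Define the even periodic function

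$$
g(\theta)=\tfrac12|\sin\theta|\,\big(r_n(\theta)-r_0(\theta)\big).
$$

Both copulas have uniform margins, so the $j$th term of (7) equals $\frac12\int_{-\pi}^\pi I_jg$. For every trigonometric polynomial $T$ of degree at most $M-(d-1)m$, the hypothesis gives

$$
\Big|\int_{-\pi}^\pi Tg\Big|\le o(1/M)\sup|T| , \tag{8}
$$

since only the even part of $T$ contributes.

Put $\sigma=\sqrt{t_j(1-t_j)}$ and $p=p_j(t)$, taking $p=0$ if $\sigma=0$. Let

$$
a_+=\sigma(1-p)+\eta,\qquad a_-=\sigma p+\eta .
$$

If $\sigma>0$, Lemma 5.1(b) shows that $r_0(\vartheta_j-y)\to p$ as $n\to\infty$ and $y\to0$. Hence, whether or not $\sigma=0$, there is $y_0>0$ such that $-a_-\le g(\vartheta_j-y)\le a_+$ for $|y|\le y_0$ and large $n$.

Fix an integer $L$ such that $W(y)=\cos^{2L}(y/2)\le\eta$ for $y_0\le|y|\le\pi$. Since $|g|\le\frac12$,

$$
\tilde g(y):=W(y)\,g(\vartheta_j-y)\in[-a_-,a_+]\qquad\text{for all }y. \tag{9}
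$$

**Step 3: The extremal bound.** Almost everywhere, $I_j(\theta)=\vartheta_j/\pi+\psi(\vartheta_j+\theta)+\psi(\vartheta_j-\theta)$. The function $1-W$ vanishes to second order at the jump of $\psi$. So

$$
Z(\theta)=I_j(\theta)-(W\psi)(\vartheta_j+\theta)-(W\psi)(\vartheta_j-\theta)
$$

has a version that is bounded and has a Lipschitz derivative, uniformly in $n$. By (2) and the evenness of $\mathcal J_m$, we have $\sup|Z-Z*\mathcal J_m|\le K/m^2$. Then (8) gives $\int Zg=o(1/M)$. As $g$ is even,

$$
\tfrac12\int I_jg=\int\psi\tilde g+o(1/M).
$$

Take $T$ from Lemma 5.4 with $k=M-(d-1)m-L$. By (8), $\int T\tilde g=o(1/M)$. By (9),

$$
\int(\psi-T)\tilde g\le\frac\pi k\,\frac{a_+a_-}{a_++a_-}.
$$

The same argument applies to $-g$, with $a_+$ and $a_-$ exchanged. Therefore

$$
\limsup_nM\,\Big|\tfrac12\int I_jg\Big|\le\frac{\pi}{1-(d-1)\eta}\,\frac{a_+a_-}{a_++a_-}.
$$

As $\eta\downarrow0$, the right side tends to $\pi\sigma p(1-p)$. Sum over $j$ in (7) and then let $\eta\downarrow0$. ∎

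### A.6 Proof of Theorem 6.1

Suppose that $\mathrm{CSD}(C,C_0)=0$. Since $\mathcal H$ is dense in $C^1$ and $b\|s\|\in L^1(C)$, we have $\int\mathcal T(bf)\,dC=0$ for every $C^1$ vector field $f$.

Take $f=F/(bc_0)$ with $F\in C_c^\infty(\Omega)^d$. Then $\int(\operatorname{div}F)\,c_0^{-1}dC=0$. Thus $c_0^{-1}dC$ has zero distributional gradient on $\Omega$, so it is a multiple of Lebesgue measure. Since $C(\Omega)=1$, we get $C=C_0$.

By Lemma 5.1(a), the discrepancy is therefore a continuous function on the compact set $\mathcal C$ whose only zero is $C_0$. This proves the equivalence. For the two named kernels, density in $C^1$ follows from Lemma 5.2(b). ∎

### A.7 Proof of Theorem 6.2(i)–(ii) and Theorem 6.3

**Step 1: Upper bounds.** Take any $\varepsilon_n\downarrow0$ and $C_n\in\mathcal B_{\varepsilon_n}$. With the degrees $M_n$ of Theorem 5.3, the hypothesis of Theorem 5.5 holds. For the Gaussian kernel, $M_n\rho(\varepsilon_n)\to2-\eta$, and letting $\eta\downarrow0$ proves (i). For the IMQ kernel we obtain $\|C_n-C_0\|_\infty=O(1/\log(1/\varepsilon_n))$.

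A 1-Lipschitz function of $u$ that vanishes at the origin is bounded, and it is Lipschitz and even in the angles. Convolving it with $\mathcal J_{\lfloor M/d\rfloor}$ in each angle gives a bounded polynomial of degree at most $M$, with uniform error at most $K/M$. Hence $W_1(C,C_0)\le K/M+K\Delta_M(C)$. This proves the Wasserstein upper bounds.

**Step 2: Preparation for the lower bounds.** Assume only B1. For $\|f\|_{\mathcal H^d}\le1$, write

$$
\mathcal T(bf)=\sum_{j=0}^ds_jF_j,\qquad s_0=1,\quad F_0=\operatorname{div}(bf),\quad F_j=bf_j\ \ (j\ge1).
$$

By Lemma 5.2(a), there is a fixed $\lambda\in(0,\frac14]$ with the following property. On any cube or coordinate segment of side $\lambda$, each $F_j$ differs from its Taylor polynomial of degree $N-1$ by at most $K2^{-N}\gamma_N$.

On $[\frac14,\frac34]^d$ the functions $s_j$ are uniformly continuous, and $c_0\ge c_*$ for some $c_*>0$. We also use an elementary fact. A system of at most $m/2$ homogeneous linear equations in $m$ unknowns has a solution in $[-1,1]^m$ with at least $m/2$ coordinates equal to $\pm1$. Any vertex of the solution polytope has this property.

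For each of the two distances we now construct a copula $C$ at distance at least $1/(KN)$ from $C_0$, with

$$
\mathrm{CSD}(C,C_0)\le K2^{-N}\gamma_N. \tag{10}
$$

The lower bounds follow by taking $N$ to be a large multiple of $1/\rho(\varepsilon)$ for the Gaussian kernel, or of $\log(1/\varepsilon)$ for the IMQ kernel.

**Step 3: Uniform distance.** Write $u=(x,y)$ with $x=u_1$. Let $Y=[\frac14,\frac12)^{d-1}$, and put $y'=y+(\frac14,\dots,\frac14)$ for $y\in Y$. Split $[\frac12,\frac12+\lambda]$ into $m=4(d+1)N$ equal intervals. Let $H_i$ equal $1$ on the left half of the $i$th interval, $-1$ on its right half, and $0$ elsewhere. For $y\in Y$ consider the $m/2$ equations

$$
\sum_ia_i\int H_i(x)\,x^l\,s_j(x,z)\,dx=0,\qquad0\le l<N,\quad0\le j\le d,\quad z\in\{y,y'\}.
$$

Partition $Y$ into finitely many small cells. On each cell, let $a(y)$ be a vertex solution for one point of that cell. By uniform continuity, the equations hold throughout $Y$ to any prescribed accuracy once the partition is fine enough.

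Since $\sum_i|a_i(y)|\ge m/2$, some index $i_0$ satisfies $\int_Y|a_{i_0}|\ge|Y|/2$. Change the sign of $a$ on individual cells so that $a_{i_0}\ge0$.

Add $c_*\sum_ia_i(y)H_i(x)$ to $c_0$ at $(x,y)$, and subtract the same amount at $(x,y')$. This preserves nonnegativity and all margins, so it defines a copula $C$.

By the Stein identity, $\int\mathcal T(bf)\,dC$ is the integral of $\mathcal T(bf)$ against the perturbation. Expand each $F_j$ in $x$. The remainders contribute at most $K2^{-N}\gamma_N$. The Taylor coefficients are bounded uniformly in $f$ and $y$, so the polynomial parts contribute at most $2^{-N}\gamma_N$ for a fine enough partition. This proves (10).

Let $t_1$ be the midpoint of interval $i_0$, and let $t_j=\frac12$ for $j\ge2$. Then

$$
C(t)-C_0(t)=\frac{c_*\lambda}{4m}\int_Ya_{i_0}\ge\frac{c_*\lambda|Y|}{8m}\ge\frac1{KN}.
$$

**Step 4: Wasserstein distance.** Split $[\frac12,\frac12+\lambda]^d$ into $m=(3N)^d$ equal cubes. Now let $H_i$ be the $\pm1$ checkerboard on the $2^d$ half-size subcubes of cube $i$. All its margins vanish.

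Require $\sum_ia_iH_i$ to be orthogonal to $u^\alpha s_j$ for $|\alpha|<N$ and $0\le j\le d$. These are at most $(d+1)N^d\le m/2$ equations. For a vertex solution, $c_0+c_*\sum_ia_iH_i$ is the density of a copula $C$. Taylor expansion gives (10) as before.

Let $\Xi$ be the union of the boundaries of all the subcubes. The function $\operatorname{dist}(\cdot,\Xi)\sum_ia_iH_i$ is 1-Lipschitz. Its integral against $C-C_0$ is at least $K^{-1}N^{-d-1}\sum_ia_i^2\ge1/(KN)$. ∎

### A.8 Proof of Theorem 6.2(iii)

Fix $t\in\Omega$, a sign, and $\zeta>0$. We build one perturbation for each face of $[0,t]$. For face $j$, write $u=(x,y)$ with $x=u_j$, and put $p=p_j(t)\in(0,1)$. Let $\theta$ and $\vartheta$ be the angles of $x$ and $t_j$.

**Step 1: A square wave orthogonal to polynomials.** Let $S$ be periodic, equal to $1-p$ on $(0,2\pi p)$ and to $-p$ on $(2\pi p,2\pi)$. Its mean-zero primitive $\Sigma$ has range $[-\pi p(1-p),\pi p(1-p)]$. For each $N$ choose a phase $\omega$ with

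$$
\Sigma(N\vartheta+\omega)=\pm\pi p(1-p).
$$

Let $S_o$ and $S_e$ be the odd and even parts of $S(\cdot+\omega)$, and put

$$
H(x)=S_o(N\theta)+S_e(N\theta)\,\frac{\sin\theta}{\sin\vartheta}.
$$

For a polynomial $P$ of degree at most $N-3$,

$$
\int_0^1PH\,dx=\frac14\int_{-\pi}^{\pi}P\,\Big(\sin\theta\,S_o(N\theta)+\frac{\sin^2\theta}{\sin\vartheta}\,S_e(N\theta)\Big)d\theta=0,
$$

because the frequencies of both waves are nonzero multiples of $N$. Taylor's theorem therefore gives

$$
\Big|\int_0^1FH\,dx\Big|\le\frac{K^N}{\sqrt{N!}} \tag{11}
$$

for every function $F$ of $x$ that satisfies the bounds defining $\mathcal E$ with a fixed constant.

**Step 2: Preserving the margins.** For $r>0$, let $Y$ be the set of $y$ such that each coordinate $u_i$, $i\ne j$, is at distance at least $r$ from $\{0,t_i,1\}$. Let $Y_+$ be the part of $Y$ where $u_i\le t_i$ for all $i\ne j$, and let $Y_-=Y\setminus Y_+$. Put $m_\pm=\int_{Y_\pm}c_0(t_j,y)\,dy$. Fix one $r$ so small that, for every face,

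$$
p/m_+\le1+\zeta,\qquad(1-p)/m_-\le1+\zeta .
$$

With $q$ from B3, define

$$
v_\pm(y)=\frac{c_0(t_j,y)\mathbf 1_{Y_\pm}(y)}{m_\pm\,q(t_j,y)},\qquad Q_\pm(x)=\int q(x,y)v_\pm(y)\,dy .
$$

The functions $v_\pm$ are bounded, $Q_\pm\in\mathcal E$, and $Q_\pm(t_j)=1$. By B2 there is an integer $A\ge1$ such that $b^A/c_0$ is bounded. For an integer $L$ chosen in Step 3, put

$$
B(x)=\Big(\frac{x(1-x)}{t_j(1-t_j)}\Big)^A,\qquad W(x)=\big(1-(x-t_j)^2\big)^L,
$$

$$
\tilde\mu_j(x,y)=H(x)\,q(x,y)\,B(x)W(x)\big[v_+(y)Q_-(x)-v_-(y)Q_+(x)\big].
$$

Then $\int\tilde\mu_j\,dy=0$ for every $x$. The function $e(y)=\int\tilde\mu_j\,dx$ is supported in $Y$, has integral zero, and is bounded by $K^N/\sqrt{N!}$ by (11). Hence

$$
\mu_j(x,y)=\tilde\mu_j(x,y)-2\cdot\mathbf 1_{[1/4,3/4]}(x)\,e(y)
$$

integrates to zero in $x$ and in $y$ separately. All its one-dimensional margins vanish.

**Step 3: Nonnegativity.** On $(0,1)\times Y_\pm$,

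$$
\frac{\tilde\mu_j}{c_0}=\pm\frac{WHR_\pm}{m_\pm},\qquad R_\pm=B(x)Q_\mp(x)\,\frac{q(x,y)\,c_0(t_j,y)}{q(t_j,y)\,c_0(x,y)} .
$$

The functions $R_\pm$ do not depend on $L$ or $N$. They are bounded, and they tend to one uniformly in $y$ as $x\to t_j$. Also $|H-S(N\theta+\omega)|\le K|\sin\theta-\sin\vartheta|$.

Since $W\to0$ uniformly away from $t_j$ as $L\to\infty$, we may fix $L$, independently of $N$, so that two bounds hold:

- $W|HR_\pm-S(N\theta+\omega)|/m_\pm\le\zeta$ on $(0,1)\times Y_\pm$;
- $|\tilde\mu_j|/c_0\le\zeta$ when $|x-t_j|\ge r$.

Recall that $-p\le S\le1-p$. For large $N$, the correction involving $e$ is at most $\zeta c_0$ in absolute value. So $\mu_j/c_0\ge-1-3\zeta$ on the slab $\{|x-t_j|<r,\ y\in Y\}$, and $\mu_j/c_0\ge-2\zeta$ elsewhere.

The slabs of different faces are disjoint, by the definition of $Y$. Therefore

$$
c=c_0+\frac1{1+3d\zeta}\sum_{j=1}^d\mu_j
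$$

is nonnegative, and it is the density of a copula $C$.

**Step 4: The discrepancy.** By B3 and Lemma 5.2(a), the function

$$
q\,\mathcal T(bf)=q\operatorname{div}(bf)+\sum_i(qs_i)\,bf_i
$$

lies in $\mathcal E$, with a constant that is uniform over $\|f\|_{\mathcal H^d}\le1$. Applying (11) for each $y$ gives $|\int\mathcal T(bf)\,\tilde\mu_j|\le K^N/\sqrt{N!}$. The correction involving $e$ obeys the same bound, since it is supported in a fixed compact subset of $\Omega$. By the Stein identity,

$$
\mathrm{CSD}(C,C_0)\le K^N/\sqrt{N!}.
$$

For $N=\lceil(2+\zeta)/\rho(\varepsilon)\rceil$, the right side is $\varepsilon^{1+\zeta/2+o(1)}$. Thus $C\in\mathcal B_\varepsilon$ for small $\varepsilon$.

**Step 5: The deviation at $t$.** The box $[0,t]$ picks out the part of $\tilde\mu_j$ over $Y_+$. Hence

$$
\int_{[0,t]}\tilde\mu_j=\int_0^{t_j}HBWQ_+Q_-\,dx=\int_0^\vartheta\big[S_o(N\theta)F_o(\theta)+S_e(N\theta)F_e(\theta)\big]d\theta .
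$$

Here $F_o$ and $F_e$ are smooth and do not depend on $N$. Both vanish at $0$ and equal $\frac12\sin\vartheta$ at $\vartheta$. Integrating by parts twice, with mean-zero primitives, gives

$$
\int_{[0,t]}\tilde\mu_j=\frac{\sin\vartheta}{2N}\,\Sigma(N\vartheta+\omega)+O(N^{-2})=\pm\frac{\pi}{N}\sqrt{t_j(1-t_j)}\;p(1-p)+O(N^{-2}).
$$

The correction involving $e$ contributes $O(N^{-2})$ as well. Summing over the faces,

$$
\pm\big(C(t)-C_0(t)\big)=\frac{\pi\Gamma(t)+o(1)}{(1+3d\zeta)(2+\zeta)}\,\rho(\varepsilon).
$$

Let $\varepsilon\downarrow0$ and then $\zeta\downarrow0$, and combine this with (i). The statement for the uniform norm follows because $\sup_\Omega\Gamma=\Gamma^*$. ∎

### A.9 Proof of Corollary 6.4

Use the functions $I_j,A_j,E_j$ of Appendix A.5 with $t=(r,\dots,r)$ and $m=\lfloor M/d\rfloor$. The set of $u_j$ with $|\theta_j-\vartheta_j|\le|y|$ has length at most $2|y|\sqrt r+y^2$. So (2) gives

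$$
\int_0^1|E_j|\,du_j\le K\big(\sqrt r/M+M^{-2}\big).
$$

Since $|\prod_jI_j-\prod_jA_j|\le\sum_j|E_j|$ and the margins are uniform,

$$
|C(t)-C_0(t)|\le K\big(\sqrt r/M+M^{-2}\big)+\Delta_M(C).
$$

Let $\varepsilon=\exp(-r^{-1/2-\eta})$. Apply Theorem 5.3 with a parameter $\eta'\in(0,1)$ such that $(2-\eta')(1+\eta)>2$. For small $r$ we have $M\ge r^{-(1+\eta)/2}$. The right side is then $o(r)$ uniformly over $\mathcal B_\varepsilon$, which proves the claim.

The other corners follow because $b$, both kernels and B2 are invariant under the reflections $u_j\mapsto1-u_j$. ∎

### A.10 Proof of Corollary 6.5

Under B2 we have $\|\xi\|\le K\ell^K$. By (1), all moments of $\|\xi\|$ are bounded uniformly over $\mathcal C$. Hence

$$
\mathbb E_C\big(\widehat{\mathrm{CSD}}_n-\mathrm{CSD}(C,C_0)\big)^2\le K/n,
$$

and the critical value is $O(n^{-1/2})$. Note also that $\rho\big(n^{-1/2}(\log n)^{\pm1}\big)\sim2\log\log n/\log n$.

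Let $\lambda>\pi\Gamma^*$. By Theorem 6.2(i), for large $n$ every alternative in question has discrepancy greater than $n^{-1/2}\log n$. Chebyshev's inequality gives $\Pi_n(\lambda)\to1$.

Now assume B3 and $\lambda<\pi\Gamma^*$. Theorem 6.2(iii) provides alternatives $C_n$ at the required distance with $\mathrm{CSD}(C_n,C_0)\le n^{-1/2}/\log n$. These converge weakly to $C_0$. Couple $U^{(n)}\sim C_n$ and $U\sim C_0$ so that $U^{(n)}\to U$ almost surely. Continuity of $\xi$ and the moment bounds give $\mathbb E\|\xi(U^{(n)})-\xi(U)\|^2\to0$. For independent copies of this pair,

$$
\mathbb E\Big\|n^{-1/2}\sum_{i=1}^n\big(\xi(U_i^{(n)})-\xi(U_i)\big)\Big\|^2\le\mathbb E\|\xi(U^{(n)})-\xi(U)\|^2+n\,\mathrm{CSD}(C_n,C_0)^2\to0 .
$$

By the central limit theorem in Hilbert space, $\sqrt n\,\widehat{\mathrm{CSD}}_n$ therefore has the same limit law under $C_n$ and under $C_0$. The limit is the norm of a nonzero centred Gaussian vector, so its distribution function is continuous. The power against $C_n$ tends to $\alpha$. ∎

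## Appendix B. Archimedean, Elliptical and Vine Targets

This appendix proves Proposition 4.3. We write $a$ for the parameter of an Archimedean family.

### B.1 Archimedean Copulas

The functions $-\log u_j$ and $u_j^{-a}-1$, for $a>0$, are moderate. On $[\frac12,1)$, each is $1-u_j$ times a function that is smooth and positive up to the endpoint. On $(0,\frac12]$, their $D_j$-derivatives are $O(1)$ and $O(u_j^{-a})$ respectively, which gives the required bounds.

**Clayton.** The density is a constant multiple of

$$
\prod_ju_j^{-a-1}\Big(1+\sum_j(u_j^{-a}-1)\Big)^{-d-1/a},
$$

so it is moderate. For integer $a$ it is a product of real powers of polynomials that are positive on $\Omega$.

**Gumbel.** Let $a\ge1$ and $T=\sum_j(-\log u_j)^a$. Differentiating $e^{-T^{1/a}}$ repeatedly shows that the density is

$$
e^{-T^{1/a}}\Big(\sum_{k=1}^d\kappa_kT^{k/a-d}\Big)\prod_j\frac{a(-\log u_j)^{a-1}}{u_j},
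$$

with $\kappa_k\ge0$ and $\kappa_d>0$. The function $T^{1/a}$ is moderate and at most $\ell$, so $e^{-T^{1/a}}$ is moderate. The other factors are moderate by the closure properties.

**Frank.** For $a>0$, put

$$
z=(1-e^{-a})^{1-d}\prod_j(1-e^{-au_j})\in[0,1-e^{-a}].
$$

The density is a constant multiple of $e^{-a\sum_ju_j}A(z)(1-z)^{-d}$, where $A$ is an Eulerian polynomial and is positive for $z\ge0$. This density is smooth and positive on the closed cube, and $z\in\mathcal E$.

**Condition B3.** Suppose that $c_0=\prod_iF_i^{r_i}$ is a finite product, with each $F_i\in\mathcal E$ positive on $\Omega$. Then B3 holds with $q=\prod_iF_i$. This covers all the examples in (b). Copulas with positive polynomial densities are dense, because Bernstein approximations of a copula converge uniformly and can be mixed with the independence copula.

### B.2 Elliptical Copulas

Let $F$ be the normal or Student $t_\nu$ distribution function, and put $z_j=F^{-1}(u_j)$. Then $D_j=m(z_j)\partial_{z_j}$, where $m=F(1-F)/F'$ is smooth and even.

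In the Gaussian case, for $z\ge0$,

$$
m(z)=F(z)\int_0^\infty e^{-zy-y^2/2}\,dy .
$$

So $m$ and all its derivatives are bounded. Since $\log c_0$ is quadratic in $z$ and $|z|^2\le K\ell$, B2 follows.

In the Student case, for $z\ge1$,

$$
m(z)=zF(z)\int_1^\infty\Big(\frac{1+\nu z^{-2}}{y^2+\nu z^{-2}}\Big)^{(\nu+1)/2}dy .
$$

Hence $|m^{(k)}(z)|\le K_k(1+|z|)^{1-k}$. With $R$ the correlation matrix, $\log c_0$ is a linear combination of $1$, $\log(1+z^\top R^{-1}z/\nu)$ and the functions $\log(1+z_j^2/\nu)$. For $\alpha\ne0$ it follows that

$$
|\partial_z^\alpha\log c_0|\le K_\alpha\prod_j(1+|z_j|)^{-\alpha_j},
$$

so $D^\alpha\log c_0$ is bounded. Finally, $\log(1+|z|)\le K\ell$ gives $|\log c_0|\le K\ell$.

### B.3 Mixtures and Vines

Mixtures are covered by closure under sums. For vines, let $c$ be a moderate bivariate copula density and put $H(u,v)=\int_0^uc(w,v)\,dw$. We show that $H$ and $1-H$ are moderate. Write $\ell=\ell(u,v)$.

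The density changes by a bounded factor when a logit coordinate moves by at most $\ell^{-K}$. Integrate over such an interval in each variable, and use that sections have mass one. This gives

$$
u(1-u)\,c(u,v)\le K\ell^KH(u,v),\qquad v(1-v)\,c(u,v)\le K\ell^K. \tag{12}
$$

The function $D_uH=u(1-u)c$ is moderate, and $H\le1$. So the first inequality gives $|\log H|\le K\ell$. It also gives $|D^\alpha H|\le K_\alpha\ell^{K_\alpha}H$ whenever $\alpha$ includes a $u$-derivative.

For pure $v$-derivatives, the second inequality in (12) justifies differentiation under the integral, and

$$
|D_v^kH|\le K_k\int_0^u\ell(w,v)^{K_k}\,c(w,v)\,dw .
$$

Split the integral at $w_0=e^{-L\ell}$, where $L\ge1$. On $[w_0,u]$ we have $\ell(w,v)\le(L+1)\ell$, so this part is at most $K\ell^{K_k}H$. By (12), the part over $(0,w_0)$ is at most $Ke^{2\ell}\sqrt{w_0}$. For a large fixed $L$ this is at most $KH$. Thus $H$ is moderate. The same argument applies to $1-H=\int_u^1c(w,v)\,dw$.

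Suppose that $F$, $H_1$, $1-H_1$, $H_2$ and $1-H_2$ are moderate. The chain rule in logit coordinates shows that $F(H_1,H_2)$ is moderate. A simplified vine density is a finite product of pair-copula densities evaluated at iterated conditional distribution functions of the form $H$. It is therefore moderate whenever its pair-copula densities are. ∎
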